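\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\Flt}{Flt}

\title{Theoretical guarantees for multi-row cuts from maximal lattice-free sets with a prescribed number of facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two rows, the Relaxed Corner Polyhedron (RCP) is approximated within a constant factor by the cuts from maximal lattice-free triangles alone, and also by those from maximal lattice-free quadrilaterals alone. We determine what replaces the numbers 3 and 4 for $n$ rows. The maximal lattice-free sets with exactly $i$ facets approximate the RCP within a factor independent of the data if and only if $2^{n-1}<i\le 2^{n-1}+n$. In particular, the analogue of the quadrilateral closure, which uses the sets with $2^n$ facets, is arbitrarily weak for every $n\ge3$. We also settle the question for every set of permitted facet numbers. Provided some number above $n$ is permitted, the worst-case factor is either bounded by a polynomial in $n$ or grows linearly with the denominator of the fractional solution, and we characterize the two cases.
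\end{abstract}

\section{Introduction}

Take $n\ge2$ rows of a simplex tableau whose basic variables are integer. Dropping the bounds on these variables and the integrality of the nonbasic ones leaves the set
\[
R_f=R_f(r_1,\dots,r_k)=\conv\Big\{s\in\R^k_+ : f+\sum_{j=1}^k r_js_j\in\Z^n\Big\},
\]
where $f\in\Q^n\setminus\Z^n$ and $r_1,\dots,r_k\in\Q^n$. For $n=2$ this is the model of Andersen \emph{et al.}~\cite{ALWW}. As in Awate~\cite{Awate}, we call $R_f$ the Relaxed Corner Polyhedron (RCP). It is a polyhedron, described by $s\ge0$ and by its valid inequalities $a\cdot s\ge1$ with $a\ge0$; if it is empty, $a=0$ is one of these. See \cite[Chapter 6]{CCZ} for background. The \emph{denominator} of $f$ is the least positive integer $q$ with $qf\in\Z^n$.

A full-dimensional closed convex set is \emph{lattice-free} if it has no integer point in its interior. A lattice-free set $L$ with $f\in\intr L$ gives the valid inequality
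\begin{equation}\label{cut}
\sum_{j=1}^k\psi_L(r_j)s_j\ge1,\qquad\text{where }\psi_L(r)=\inf\{t>0: f+r/t\in L\}.
\end{equation}
The strongest such cuts come from maximal lattice-free (MLF) sets. Below, a unimodular map is an affine map that carries the integer lattice onto itself, and a polytope is always bounded.

\begin{theorem}[Lov\'asz~\cite{Lovasz}, Basu \emph{et al.}~\cite{BCCZ}]\label{lovasz}
Every lattice-free set in $\R^d$ lies in an MLF set. A lattice-free set is maximal if and only if it is a polyhedron with an integer point in the relative interior of each facet. An unbounded MLF set is a unimodular image of $K\times\R^p$, where $0<p<d$ and $K$ is an MLF polytope in $\R^{d-p}$.
\end{theorem}

Integer points in the relative interiors of two different facets are incongruent modulo 2, because their midpoint is an interior point. Thus an MLF set in $\R^d$ has at most $2^d$ facets, and an MLF polytope has between $d+1$ and $2^d$.

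For a nonempty set $I\subseteq\{2,\dots,2^n\}$, define the \emph{$I$-closure}
\[
C^I_f=\{s\in\R^k_+ : \eqref{cut}\text{ holds for all MLF sets $L$ with $f\in\intr L$ whose number of facets is in $I$}\}.
\]
Following \cite{Awate,BBCM}, we write $\alpha R_f=\{s:\alpha s\in R_f\}$. Let $\alpha_I(q)\in[1,\infty]$ be the infimum of all $\alpha\ge1$ such that
\[
R_f\subseteq C^I_f\subseteq\alpha R_f
\]
for every $f$ with denominator $q$ and every choice of rays. Let $\alpha_I=\sup_{q\ge2}\alpha_I(q)$.

For $n=2$, the choices $I=\{2\},\{3\},\{4\}$ give the split, triangle and quadrilateral closures. Basu \emph{et al.}~\cite{BBCM} proved $\alpha_{\{2\}}=\infty$, $\alpha_{\{3,4\}}=1$ and $\alpha_{\{3\}},\alpha_{\{4\}}\le2$. Awate~\cite{Awate} lowered the bound for quadrilaterals to $1.71$. The best published bounds we know are the following.

\begin{theorem}[Awate, Cornu\'ejols, Guenin and Tun\c{c}el~\cite{ACGT}]\label{tworows}
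For $n=2$, both $\alpha_{\{3\}}$ and $\alpha_{\{4\}}$ lie between $1.125$ and $1.5$.
\end{theorem}

For more rows, the known results concern an upper limit on the number of facets.

\begin{theorem}[Averkov, Basu and Paat {\cite[Theorems 2 and 3]{ABP}}]\label{abp}
Consider the cuts from all lattice-free polyhedra, maximal or not, with at most $i$ facets. If $i>2^{n-1}$, they approximate the RCP within the factor $4\Flt(n)$, where $\Flt(n)$ is the flatness constant. If $i\le2^{n-1}$, no factor independent of the data exists. For a fixed $f$ with denominator $q$, the factor is at most $4^{n-1}\Flt(n)\,q$ if $i>n$, and is infinite if $i\le n$.
\end{theorem}

Theorem~\ref{abp} extends the two-row result on triangles. The result on quadrilaterals is of a different kind. A Type-3 triangle, that is, an MLF triangle with only three integer points, is not a limit of MLF quadrilaterals. The point of \cite{Awate} is that little is lost by giving up such triangles, which have \emph{fewer} facets. This issue exists only for maximal sets: without maximality, ``exactly $i$ facets'' and ``at most $i$ facets'' define the same closure \cite[Proposition 14]{ABP}.

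We therefore ask: \emph{for which $i$ do the MLF sets with exactly $i$ facets approximate the $n$-row RCP?} We have not found this question in the literature for any $n\ge3$. Theorems~\ref{tworows} and~\ref{abp} suggest that every $i>2^{n-1}$ should work. This turns out to be false.

\section{Our Contribution}

The answer, for arbitrary $I$, depends on the following condition:
\begin{equation}\label{star}
I\cap\{m+1,\dots,m+2^{n-1}\}\ne\emptyset\qquad\text{for every }m=n,\dots,2^{n-1}.\tag{$*$}
\end{equation}
In Section 3, we show that \eqref{star} implies a bound on $\alpha_I$ that is polynomial in $n$. We also show that $\alpha_I(q)=O(q)$ whenever $\max I>n$. In Section 4, we show that $\alpha_I(q)=\Omega(q)$ whenever \eqref{star} fails. The implied constants depend only on $n$. Together these give our main result.

\begin{theorem}\label{main}
The factor $\alpha_I$ is finite if and only if \eqref{star} holds. If \eqref{star} fails and $\max I>n$, then $\alpha_I(q)=\Theta(q)$.
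\end{theorem}

The remaining case $\max I\le n$ is covered by Theorem~\ref{abp}. A single number $i$ lies in all the intervals in \eqref{star} exactly when it lies in the first and the last.

\begin{corollary}\label{window}
The factor $\alpha_{\{i\}}$ is finite if and only if $2^{n-1}+1\le i\le2^{n-1}+n$.
\end{corollary}

So exactly $n$ facet numbers suffice on their own. They are $3,4$ for two rows, $5,6,7$ for three rows, and $9,10,11,12$ for four rows. The quadrilateral closure is a good approximation because $2^n\le2^{n-1}+n$ when $n=2$, and this inequality fails for all larger $n$. Two weak families can also complement each other. For $n\ge3$, neither $\{2^{n-1}\}$ nor $\{2^n\}$ satisfies \eqref{star}, but their union does.

In Section 5, we complete the picture by showing that $\alpha_I=1$ if and only if $I\supseteq\{n+1,\dots,2^n\}$.

\section{Upper bounds for approximation of the RCP by the $I$-closure}

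\subsection{Existing approach and tools}

The upper bounds of \cite{ABP} are obtained by shrinking a lattice-free set towards $f$ until it meets at most one lattice hyperplane of a flat direction. One then keeps the facets needed within that hyperplane, and closes the set off with the next parallel one. We follow this plan, but we break the closing facet into as many as $2^{n-1}$ pieces. Maximality requires an integer point on each piece, so the closing facet must be large. This does not come for free: from dimension three on, MLF polytopes can be arbitrarily thin \cite[Example 3.4]{Averkov}, and enlarging a section by a fixed factor need not make it large. We deal with this by a different choice of direction (Lemma~\ref{direction}).

A \emph{convex body} is a compact convex set with nonempty interior. The width of a compact set $A$ in direction $u$ is $\max_{x\in A}u\cdot x-\min_{x\in A}u\cdot x$. Its \emph{lattice width} is the infimum of its widths in nonzero integer directions. The flatness constant $\Flt(d)$ is the supremum of the lattice widths of convex bodies in $\R^d$ without integer points. It is nondecreasing, and $1\le\Flt(d)\le d^{5/2}$ (see \cite{ABP}). A recent preprint of Wang and Xue~\cite{WX} gives $\Flt(d)\le2d$.

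\begin{theorem}[Averkov, Hofscheier and Nill {\cite[Theorem 2.1 and Corollary 2.11]{AHN}}]\label{cube}
A convex body in $\R^d$ of lattice width greater than $2d^2\Flt(d)$ contains a unimodular image of $[0,1]^d$.
\end{theorem}

Consider a system of affine inequalities $G_1\le0,\dots,G_m\le0$ with $m\ge2$. A \emph{witness} for $G_l$ is an integer point at which $G_l$ is zero and all the other functions are negative. We use the following consequence of Theorem~\ref{lovasz} throughout. \emph{If every $G_l$ has a witness, and no integer point satisfies all the inequalities strictly, then the system defines an MLF set with exactly $m$ facets.} The set is full-dimensional because the midpoint of two witnesses satisfies all the inequalities strictly.

We call an MLF polytope \emph{rigid} if it has exactly as many integer points as facets. In the plane, the rigid polytopes are the Type-3 triangles and the MLF quadrilaterals.

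\begin{lemma}\label{exist}
For $d\ge1$ and $d+1\le m\le2^d$, there is a rigid polytope in $\R^d$ with $m$ facets that is rational and simple, and whose integer points affinely span $\R^d$.
\end{lemma}
\begin{proof}
See Appendix A.1.
\end{proof}

The next lemma extends the approximation of splits by triangles in \cite{BBCM}.

\begin{lemma}\label{bounded}
Every nonempty compact convex set $X\subseteq\R^d$ without integer points lies in an MLF polytope.
\end{lemma}
\begin{proof}
A small neighbourhood of $X$ is lattice-free, so $X$ lies in the interior of an MLF set. If this set is unbounded, we may take it to be $K\times\R^p$, with points $(y,y')$. Here $K$ is an MLF polytope with facet inequalities $g_l(y)\le0$ and witnesses $z_l$. Let $h_0(y')\le0,\dots,h_p(y')\le0$ define the MLF simplex $\{y'\ge0:\ y'_1+\dots+y'_p\le p\}$, with witnesses $z'_0,\dots,z'_p$. Replace $g_1\le0$ by
\[
g_1(y)+\varepsilon h_t(y')\le0,\qquad t=0,\dots,p.
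\]
For small $\varepsilon>0$ the new polyhedron contains $X$. Since $\max_th_t\ge0$ on $\Z^p$, no integer point satisfies the new system strictly. The points $(z_1,z'_t)$, and $(z_l,z'_0)$ for $l\ne1$, are witnesses. Finally, the maximum of the linear parts of the $h_t$ is positive away from the origin. So for a recession direction $(e,e')$, the vector $e$ is a recession direction of $K$. This gives $e=0$, and then $e'=0$.
\end{proof}

The last tool is the usual passage from containment of sets to strength of cuts.

\begin{lemma}\label{transfer}
Fix $f$ and $\nu>0$. Suppose that for every convex body $B$ without integer points and with $f\in\intr B$, the set $f+\nu(B-f)$ lies in an MLF set whose number of facets is in $I$. Then $C^I_f\subseteq\alpha R_f$ with $\alpha=1/\nu$, for every choice of rays.
\end{lemma}
\begin{proof}
Let $a\cdot s\ge1$ be valid for $R_f$ with $a\ge0$, and let $\eta>0$. The polytope
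\[
\Big\{f+\sum_jr_js_j:\ s\ge0,\ \sum_j(a_j+\eta)s_j\le1\Big\}
\]
has no integer point. Apply the hypothesis to a small closed neighbourhood $B$ of it. The resulting MLF set $L$ has $f\in\intr L$ and $\psi_L(r_j)\le(a_j+\eta)/\nu$. Letting $\eta\to0$ shows that $a\cdot s\ge\nu$ on $C^I_f$.
\end{proof}

\subsection{Our bounds}

\begin{theorem}\label{upper}
\begin{enumerate}
\item[(i)] If \eqref{star} holds, then $\alpha_I\le20000\,n^4\Flt(n)^2$.
\item[(ii)] If $\max I>n$, then $\alpha_I(q)\le C_nq$ for all $q\ge2$, where $C_n$ depends only on $n$.
\end{enumerate}
\end{theorem}

With the bound of \cite{WX}, the factor in (i) is $O(n^6)$. We have not optimized it. In the rest of this section we write points of $\R^n$ as $x=(y,x_n)$, and we set
\[
W=2n^2\Flt(n),\qquad M=4000W^2,\qquad\mu=\frac1{5000W^2}.
\]
We first show how to break up the closing facet. The construction uses a partition of the vertices of a cube into faces, as in \cite[Lemma 8]{ABP}.

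\begin{lemma}\label{cap}
Let $G_1,\dots,G_m$ be affine functions on $\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] The inequalities $G_l(y,0)\le0$ define the $m$ facets of an MLF polytope in $\R^{n-1}$.
\item[(b)] There is no integer point with $x_n<0$ at which all $G_l$ are negative.
\item[(c)] All $G_l$ are negative on $Z\times\{1\}$, for some unimodular image $Z$ of $[0,1]^{n-1}$.
\end{enumerate}
Let $X$ be a compact set on which $x_n<1$ and all $G_l\le0$. Then for every $N=1,\dots,2^{n-1}$, the set $X$ lies in an MLF polytope with exactly $m+N$ facets.
\end{lemma}
\begin{proof}
After a unimodular change of $y$, we have $Z=[0,1]^{n-1}$. Choose a set $\Sigma$ of $N$ binary words of length at most $n-1$ such that each word of length $n-1$ has exactly one prefix in $\Sigma$. To obtain one, start from the empty word, and repeatedly replace a word $\sigma$ of length less than $n-1$ by $\sigma0$ and $\sigma1$. For $\sigma\in\Sigma$ let
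\[
d_\sigma(y)=\sum_{p=1}^{|\sigma|}(2\sigma_p-1)(y_p-\sigma_p).
\]
At a vertex of $Z$, the function $d_\sigma$ is zero if $\sigma$ is a prefix of that vertex, and is negative otherwise. For any $y\in\Z^{n-1}$, form the word whose $p$th letter is 1 exactly when $y_p\ge1$. Its prefix $\sigma\in\Sigma$ satisfies $d_\sigma(y)\ge0$.

Let $L$ be defined by $G_1\le0,\dots,G_m\le0$ and
\[
x_n-1+\varepsilon d_\sigma(y)\le0\qquad(\sigma\in\Sigma).
\]
No integer point satisfies this system strictly. This follows from (b) if $x_n<0$, from (a) if $x_n=0$, and from the previous paragraph if $x_n\ge1$. For small $\varepsilon>0$, we have $X\subseteq L$, and the witnesses from (a) remain witnesses for the $G_l$. By (c), the vertices of $Z\times\{1\}$ provide witnesses for the $N$ new inequalities. Hence $L$ is an MLF set with $m+N$ facets.

If $L$ were unbounded, Theorem~\ref{lovasz} would give a nonzero integer vector $e$ along which all $G_l$ are constant. By (a), its last coordinate is nonzero. Adding a suitable integer multiple of $e$ to a vertex of $Z\times\{1\}$ would then contradict (b).
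\end{proof}

\begin{corollary}\label{slab}
Let $X$ be a compact subset of $\{0<x_n<1\}$. For every $i=n+1,\dots,2^n$, the set $X$ lies in an MLF polytope with exactly $i$ facets.
\end{corollary}
\begin{proof}
Write $i=m+N$ with $n\le m\le2^{n-1}$ and $1\le N\le2^{n-1}$. By Lemma~\ref{exist}, there is an MLF polytope in $\R^{n-1}$ with $m$ facet inequalities $g_l(y)\le0$. For small $\varepsilon>0$, Lemma~\ref{cap} applies to $G_l=\varepsilon g_l(y)-x_n$.
\end{proof}

Next we choose a direction that will give property (c). Let $A\subseteq\R^n$ be a convex body with $0\in\intr A$. Put
\[
w^+(u)=\max_{x\in A}u\cdot x,\qquad w^-(u)=w^+(-u),\qquad w(u)=w^+(u)+w^-(u).
\]
Then $w$ is a norm. We call a primitive vector $u\in\Z^n$ \emph{good} for $A$ if
\begin{enumerate}
\item[(G1)] $w(u)\le40W^2$ and $w^+(u)\ge w(u)/2$, and
\item[(G2)] for each $h\in[\frac12,\frac32]$, the section $\frac{M}{w(u)}A\cap\{u\cdot x=h\}$ has width at least $W$ in every integer direction that is not a multiple of $u$.
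\end{enumerate}
A vector that is good for $A$ is also good for $\nu A$ whenever $0<\nu\le1$.

\begin{lemma}\label{direction}
If $A$ has lattice width at most $\Flt(n)$, then some vector is good for $A$.
\end{lemma}
\begin{proof}
Let $\lambda_1\le\lambda_2$ be the first two successive minima of $\Z^n$ in the norm $w$, attained by linearly independent vectors $u_1,u_2$. Thus $\lambda_1\le\Flt(n)\le W$.

Let $u,v\in\Z^n$ be linearly independent, let $\tau>0$, and let $-\tau w^-(u)\le h\le\tau w^+(u)$. We claim that the width of $\tau A\cap\{u\cdot x=h\}$ in direction $v$ is at least
\begin{equation}\label{chord}
\frac{\lambda_1\lambda_2}{2w(u)^2}\,\min\{\tau w^-(u)+h,\ \tau w^+(u)-h\}.
\end{equation}
By scaling, it suffices to treat $\tau=1$. Let $\delta=\min_{t\in\R}w(v-tu)$. The symmetric planar body $\{(\xi,\zeta):w(\xi u+\zeta v)\le1\}$ contains $(1/w(u),0)$ and a point with $\zeta=1/\delta$. Its area is therefore at least $2/(\delta w(u))$. Its successive minima are at least $\lambda_1$ and $\lambda_2$, so Minkowski's second theorem gives $\delta\ge\lambda_1\lambda_2/(2w(u))$. Since $w$ is the support function of $A-A$, convex duality gives
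\[
\delta=\max\{v\cdot x:\ x\in A-A,\ u\cdot x=0\}.
\]
So $A$ contains a segment on which $u\cdot x$ is constant and $v\cdot x$ varies by $\delta$. Join this segment to a maximizer and to a minimizer of $u\cdot x$ over $A$. One of the two triangles meets $\{u\cdot x=h\}$ in a segment on which $v\cdot x$ varies by at least $\delta\min\{w^-(u)+h,\ w^+(u)-h\}/w(u)$. This proves the claim.

\smallskip
\emph{Case 1: $\lambda_2\ge4W\lambda_1$.} Take $u=\pm u_1$, with the sign chosen so that (G1) holds. For $\tau=M/w(u)$ and $h\in[\frac12,\frac32]$, the minimum in \eqref{chord} is at least $\frac12$. Hence \eqref{chord} is at least $\lambda_2/(4\lambda_1)\ge W$.

\smallskip
\emph{Case 2: $\lambda_2<4W\lambda_1$.} Here we find a direction in which $A$ extends comparably far on both sides of the origin. Let $c$ be the centroid of the planar body $\{(u_1\cdot x,u_2\cdot x):x\in A\}$. Choose $\theta\in\R^2$ orthogonal to $c$ such that $e=\theta_1u_1+\theta_2u_2$ has $w(e)=9\lambda_2$. A line through the centroid of a planar convex body leaves at least a third of the width on each side. Hence $w^\pm(e)\ge3\lambda_2$.

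Rounding $\theta_1,\theta_2$ to nearest integers gives $u'\in\Z^n$ with $w(u'-e)\le\lambda_2$. Since $0\in A$, we have $|(u'-e)\cdot x|\le\lambda_2$ on $A$. Therefore $w^\pm(u')\ge2\lambda_2$ and $w(u')\le10\lambda_2$. Let $u$ be a primitive vector parallel to $u'$ with $w^+(u)\ge w(u)/2$. Then
\[
w(u)\le10\lambda_2\le40W^2\qquad\text{and}\qquad w^-(u)\ge w(u)/5 .
\]
For $\tau=M/w(u)$ and $h\in[\frac12,\frac32]$, the minimum in \eqref{chord} is at least $\min\{\frac M5,\frac{M-3}2\}=\frac M5$. Hence \eqref{chord} is at least $M\lambda_1/(1000\lambda_2)\ge M/(4000W)=W$.
\end{proof}

\begin{lemma}\label{lift}
Suppose that $(0,\dots,0,1)$ is good for $A$ and that $X=f+\mu A$ meets $\{x_n=0\}$. Let $K\subseteq\R^{n-1}$ be an MLF polytope with $m$ facets that contains $\{y:(y,0)\in f+A\}$. Then for every $N=1,\dots,2^{n-1}$, the set $X$ lies in an MLF polytope with exactly $m+N$ facets.
\end{lemma}
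\begin{proof}
Let $w$ now denote the width of $A$ in the last coordinate. On $X$ we have $|x_n|\le\mu w\le\frac12$. In particular $|f_n|\le\frac12$.

The hyperplane $\{x_n=0\}$ meets the interior of $f+A$. By convex duality, each facet inequality $g_l(y)\le0$ of $K$ therefore extends to an inequality $F_l(x)=g_l(y)-c_lx_n\le0$ valid for $f+A$. Since $f$ is an interior point, we can scale so that $F_l(f)=-1$. Then
\begin{equation}\label{dilate}
F_l\le\tau-1\quad\text{on }f+\tau A,\qquad\text{for all }\tau>0.
\end{equation}
We tilt these inequalities by setting
\[
G_l(x)=F_l(x)-tx_n,\qquad t=1+M/w,
\]
and check the hypotheses of Lemma~\ref{cap}. Property (a) is clear. On $X$, \eqref{dilate} and (G1) give
\[
G_l\le\mu-1+t\mu w=\mu(1+w+M)-1<0.
\]

For (c), consider the section of $f+\frac MwA$ by $\{x_n=1\}$. On it $G_l\le M/w-1-t<0$. By (G2) with $h=1-f_n$, its lattice width in $\R^{n-1}$ is at least $W$. By Theorem~\ref{cube}, it contains a unimodular image of the cube.

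For (b), note that some convex combination $\sum_l\theta_lg_l$ is constant, because $K$ is bounded. Hence $\sum_l\theta_lF_l(x)=-1-c(x_n-f_n)$ for some $c\in\R$. This function is nonpositive on $f+A$, and by (G1) that set has a point with $x_n-f_n\ge w/2$. So $c\ge-2/w$. If $x_n\le-1$, then $0<f_n-x_n\le2|x_n|$, and therefore
\[
\sum_l\theta_lG_l(x)\ \ge\ -1-\frac4w|x_n|+t|x_n|\ \ge\ |x_n|-1\ \ge\ 0 .
\]
This proves (b), and Lemma~\ref{cap} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $B$ be a convex body without integer points and with $f\in\intr B$, and let $A=B-f$. By Lemma~\ref{direction} and a unimodular change of coordinates, we may assume that $(0,\dots,0,1)$ is good for $A$.

(i) By Lemma~\ref{transfer}, it suffices to place $X=f+\mu A$ in an MLF set whose number of facets is in $I$, since $1/\mu=20000\,n^4\Flt(n)^2$.

\emph{Case 1: $x_n$ takes no integer value on $X$.} By \eqref{star}, $I$ contains a number greater than $n$. Corollary~\ref{slab} applies after an integer translation.

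\emph{Case 2: $x_n$ takes an integer value on $X$.} We may assume that this value is $0$. By Lemma~\ref{bounded}, the section $\{y:(y,0)\in B\}$ lies in an MLF polytope $K$. Its number of facets $m$ satisfies $n\le m\le2^{n-1}$. By \eqref{star}, we have $m+N\in I$ for some $1\le N\le2^{n-1}$, and Lemma~\ref{lift} applies.

\smallskip
(ii) Put $\nu_1=1$ and $\nu_n=\mu\nu_{n-1}$, where $\mu$ is the constant for dimension $n$. We prove the following by induction on $n$: if $qf\in\Z^n$ and $n+1\le i\le2^n$, then $X=f+(\nu_n/q)A$ lies in an MLF polytope with exactly $i$ facets. Lemma~\ref{transfer} then gives (ii) with $C_n=1/\nu_n$. For $n=1$, the body $B$ lies between consecutive integers. Let $n\ge2$.

\emph{Case 1: $f_n\notin\Z$.} The distance from $f_n$ to $\Z$ is at least $1/q$. By (G1), the width of $X$ in the last coordinate is less than $1/q$. So Corollary~\ref{slab} applies after an integer translation.

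\emph{Case 2: $f_n\in\Z$.} We may assume that $f_n=0$. Write $i=m+N$ with $n\le m\le2^{n-1}$ and $1\le N\le2^{n-1}$. Apply the induction hypothesis to the section of $B$ by $\{x_n=0\}$. It gives an MLF polytope $K$ with $m$ facets that contains the section of $f+(\nu_{n-1}/q)A$. Now apply Lemma~\ref{lift} with $(\nu_{n-1}/q)A$ in place of $A$.
\end{proof}

\section{Lower bound for approximation of the RCP by the $I$-closure}

In this section, we show that each interval in \eqref{star} is needed. As in the bad examples of \cite{BBCM,ABP}, we place $f$ very close to a lattice hyperplane. In those papers this forces a useful lattice-free set to have many facets. We aim the rays at a rigid polytope in the hyperplane, which also prevents a useful MLF set from having too many.

\begin{theorem}\label{lower}
If \eqref{star} fails, then $\alpha_I(q)\ge c_nq$ for all $q\ge2$, where $c_n>0$ depends only on $n$.
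\end{theorem}

\begin{lemma}\label{core}
Let $K\subseteq\R^d$ be a rigid polytope with integer points $z_1,\dots,z_m$. There is a rational polytope $K'\subseteq\intr K$ such that
\begin{enumerate}
\item[(a)] $\frac12(z_l+z_{l'})\in\intr K'$ whenever $l\ne l'$, and
\item[(b)] a lattice-free set containing $K'$ has no integer points outside $\{z_1,\dots,z_m\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K_1\subseteq K_2\subseteq\cdots$ be rational polytopes in $\intr K$ whose interiors cover $\intr K$. The midpoints in (a) lie in $\intr K$, so $K_p$ satisfies (a) for large $p$.

Suppose that every $K_p$ lies in a lattice-free set $L_p$ having an integer point outside $K$. Let $\delta>0$ be the distance from $K$ to $\Z^d\setminus K$. By convexity, $L_p$ contains a point $x^p$ at distance exactly $\delta$ from $K$. Along a subsequence, $x^p\to x\notin K$. Since $K$ is maximal, $\conv(K\cup\{x\})$ has an interior integer point. This point is interior to the convex hull of $x$ and finitely many points of $\intr K$. It is therefore interior to $L_p$ for large $p$ in the subsequence, a contradiction. So some $K_p$ satisfies (b), and then all later ones do.
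\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Choose $m\in\{n,\dots,2^{n-1}\}$ such that $I$ misses $\{m+1,\dots,m+2^{n-1}\}$. By Lemma~\ref{exist}, there is a rigid polytope $K\subseteq\R^{n-1}$ with integer points $z_1,\dots,z_m$. Take $K'$ from Lemma~\ref{core}, with vertices $v_1,\dots,v_k$, and fix $p\in\intr K'$. Choose $\Lambda\ge2$ so large that
\begin{align}
&\text{every translate of }\tfrac\Lambda2K'\text{ has an interior integer point, and}\label{L1}\\
&p+(z_l-p)/\Lambda\in K'\quad\text{for }l=1,\dots,m.\label{L2}
\end{align}
Both $k$ and $\Lambda$ depend only on $n$ and $m$. For $q\ge\Lambda$, consider the instance
\[
f=(0,\dots,0,-1/q),\qquad r_j=(v_j,1/q)\quad(j=1,\dots,k).
\]
Suppose that $s\ge0$ and $f+\sum_jr_js_j$ is integral. The last coordinate shows that $\sum_js_j\in\{1,q+1,2q+1,\dots\}$. The value 1 is impossible, because $K'$ has no integer point. Hence
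\begin{equation}\label{strong}
\sum_{j=1}^ks_j\ge q+1\qquad\text{is valid for }R_f.
\end{equation}

Let $L$ be an MLF set with $f\in\intr L$ that contains all the points $f+\Lambda r_j$. We claim that $L$ has between $m+1$ and $m+2^{n-1}$ facets. Note that $L$ contains
\[
D=\Lambda K'\times\{\eta\},\qquad\text{where }\eta=(\Lambda-1)/q\in(0,1).
\]
Each point of $K'\times\{0\}$ lies strictly between $f$ and a point of $D$, so $K'\times\{0\}\subseteq\intr L$.

\smallskip
\emph{Step 1: $L\subseteq\{-1<x_n<2\}$.} Suppose that $x\in L$ has last coordinate at least 2. The pyramid $\conv(D\cup\{x\})$ meets the hyperplane at height 1 in a homothetic copy of $D$, with ratio $(x_n-1)/(x_n-\eta)\ge\frac12$. By \eqref{L1}, this copy has an integer point in its relative interior. That point is interior to the pyramid and hence to $L$, a contradiction. If $x_n\le-1$, the same argument applies at height 0, with ratio $|x_n|/(|x_n|+\eta)\ge\frac12$.

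\smallskip
\emph{Step 2: $L$ has at most $m+2^{n-1}$ facets.} Choose an integer point in the relative interior of each facet. By Step 1, each chosen point has height 0 or 1. The hyperplane $\{x_n=0\}$ meets $\intr L$, so the section of $L$ there is lattice-free. It contains $K'$, so by Lemma~\ref{core}(b) at most $m$ chosen points have height 0. Those of height 1 are pairwise incongruent modulo 2, so there are at most $2^{n-1}$ of them.

\smallskip
\emph{Step 3: $L$ has at least $m+1$ facets.} For each $l$, choose a facet inequality $G_l\le0$ of $L$ with $G_l(z_l,0)\ge0$. These $m$ facets are distinct by Lemma~\ref{core}(a). Let $r=(p,1/q)$. By \eqref{L2}, the point $(z_l,0)+(\Lambda-1)r$ lies in $D\subseteq L$. So $G_l$ is nonincreasing in direction $r$, and the ray $f+\R_+r$ satisfies all $m$ inequalities. By Step 1 this ray leaves $L$. Hence $L$ has a further facet.

\smallskip
This proves the claim. Consequently, every MLF set $L$ used in the $I$-closure misses some point $f+\Lambda r_j$, and so has $\psi_L(r_j)>1/\Lambda$ for some $j$. Thus $(\Lambda,\dots,\Lambda)\in C^I_f$. Comparing with \eqref{strong} gives
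\[
\alpha_I(q)\ge\frac{q+1}{k\Lambda}.
\]
For $q<\Lambda$ we have $\alpha_I(q)\ge1>q/\Lambda$. There are finitely many choices of $m$, so the theorem follows.
\end{proof}

The smallest new case is $n=3$ and $I=\{8\}$. There $K$ is a Type-3 triangle. A useful set has at most three integer points at height 0 and at most four facets supported by integer points at height 1, so it has at most seven facets.

Steps 1 and 3 do not use the maximality of $L$. Taking $m=2^{n-1}$ therefore shows that the linear dependence on $q$ in Theorem~\ref{abp} is best possible for all $n<i\le2^{n-1}$.

\section{Exact description of the RCP by the $I$-closure}

For two rows, an exact description needs both triangles and quadrilaterals (Theorem~\ref{tworows}), while splits can be omitted \cite{BBCM}. The corresponding statement holds for any number of rows.

\begin{theorem}\label{exact}
Let $n\ge3$. Then $\alpha_I=1$ if and only if $I\supseteq\{n+1,\dots,2^n\}$.
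\end{theorem}
\begin{proof}
Sufficiency follows from Lemma~\ref{bounded} and from Lemma~\ref{transfer} with $\nu=1$.

Conversely, let $\alpha_I=1$ and $n+1\le i\le2^n$. Take a polytope $K\subseteq\R^n$ with $i$ facets from Lemma~\ref{exist}. Let $f$ be a rational interior point, and let $f+r_1,\dots,f+r_k$ be the vertices. Write the $l$th facet inequality as $p_l\cdot(x-f)\le1$. Let $z_l$ be the integer point of this facet, and let $J_l$ index its vertices. The cut from $K$ is $\sum_js_j\ge1$. Let $S$ be the set of $s\ge0$ with $\sum_js_j=1$ and $f+\sum_jr_js_j\in\Z^n$.

We first show that $S$ spans $\R^k$. For simplices, compare \cite{BHM}. The middle step below is the classical argument that simplicial polytopes are Minkowski indecomposable \cite{Shephard}, applied to the polar of $K-f$.

Suppose that $a\cdot s=0$ for all $s\in S$. The set $S$ contains every $s\ge0$ supported on $J_l$ with $\sum_jr_js_j=z_l-f$. One such $s$ is positive on all of $J_l$, since $z_l$ is in the relative interior of the facet. So $a$ annihilates every linear dependence among the $r_j$ with $j\in J_l$. Hence there is $c_l\in\R^n$ with
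\[
a_j=c_l\cdot r_j\quad(j\in J_l),\qquad c_l\cdot(z_l-f)=0 .
\]
Since $K$ is simple, two facets $l,l'$ with a common vertex share a ridge. The $r_j$ on that ridge span $(p_l-p_{l'})^\perp$, so $c_l-c_{l'}=t_{ll'}(p_l-p_{l'})$ for some scalar $t_{ll'}$. The $n\ge3$ vectors $p_l$ at a vertex are linearly independent. Summing these equations around triples of facets shows that all the scalars at a vertex agree. Adjacent vertices share $n-1\ge2$ facets, so all the scalars have a common value $t$. Thus $c_l=tp_l+c$ for a fixed vector $c$, and $t+c\cdot(z_l-f)=0$ for all $l$. The $z_l$ affinely span $\R^n$, so $c=0$, $t=0$ and $a=0$.

Now let $s^1,\dots,s^k\in S$ be linearly independent, with average $\bar s$. For $0<\varepsilon<1$, the point $(1-\varepsilon)\bar s$ is not in $R_f=C^I_f$. So it is cut off by an MLF set $L_\varepsilon$ whose number of facets is in $I$. The coefficient vector $a^\varepsilon$ of this cut satisfies $a^\varepsilon\cdot\bar s<1/(1-\varepsilon)$, and $a^\varepsilon\cdot s^j\ge1$ for every $j$. As $\varepsilon\to0$ we get $a^\varepsilon\cdot s^j\to1$ for every $j$, and hence $a^\varepsilon\to(1,\dots,1)$.

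For small $\varepsilon$, the set $L_\varepsilon$ therefore contains the polytope $K'$ of Lemma~\ref{core}. By part (b) of that lemma, it has at most $i$ integer points, and so at most $i$ facets. By part (a), no single facet inequality keeps two of the $z_l$ out of its interior, so it has at least $i$ facets. Hence $i\in I$.
\end{proof}

\section{Conclusions}

We have determined, for any number $n$ of rows, which sets of facet numbers describe the RCP exactly and which approximate it within a factor independent of the data. A single facet number $i$ gives such an approximation precisely when $2^{n-1}<i\le2^{n-1}+n$. For every other $i>n$, the worst-case factor is of the order of the denominator of $f$. Within the window our bound is polynomial in $n$. We do not know whether the true factor there must grow with $n$.

\section*{Appendix A.1}

\begin{proof}[Proof of Lemma~\ref{exist}]
We first construct, by induction on $d$, rigid polytopes whose integer points affinely span $\R^d$. For $d=1$, take $[0,1]$.

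Let $d\ge2$, and take two such polytopes $K_0,K_1\subseteq\R^{d-1}$ with $m_0$ and $m_1$ facets. These numbers can be chosen freely in $\{d,\dots,2^{d-1}\}$. Write $K_0=\{g\le0\}$ and $K_1=\{g'\le0\}$, where $g$ and $g'$ are the maxima of the affine functions defining the facets. Both $g$ and $g'$ grow at least linearly at infinity. On $\Z^{d-1}$ they are nonnegative, and they vanish only at the respective witnesses. Since $2d\le2^{d-1}+2$, the following two cases cover all $m$.

\smallskip
\emph{Case 1: $2d\le m\le2^d$.} Choose $m_0+m_1=m$, and consider the polytope
\[
\{(y,x_d):\ \varepsilon g(y)\le x_d\le1-\varepsilon g'(y)\},
\]
which is given by $m$ affine inequalities. For small $\varepsilon>0$, its integer points are exactly those of $K_0\times\{0\}$ and $K_1\times\{1\}$. Each of them is a witness for a different inequality. So the polytope is rigid.

\smallskip
\emph{Case 2: $d+1\le m\le2^{d-1}+1$.} Choose $m_0=m-1$, and choose $\varepsilon>0$ with $1/\varepsilon\notin g(\Z^{d-1})$. The set $Y=\{y\in\Z^{d-1}:\varepsilon g(y)<1\}$ is finite and nonempty. Take an affine function $\varphi$ that vanishes at one point $y^*\in Y$ and is positive on the rest of $Y$. Consider
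\[
\{(y,x_d):\ \varepsilon g(y)\le x_d\le1-\varepsilon'\varphi(y)\}.
\]
The first inequality gives $|\varphi(y)|\le C(1+\max\{x_d,0\})$ for some constant $C$. So for small $\varepsilon'>0$, this set is bounded and lies in $\{x_d<2\}$. For small $\varepsilon'$ its integer points are exactly those of $K_0\times\{0\}$ together with $(y^*,1)$. Again each is a witness for a different one of the $m$ inequalities, so the polytope is rigid.

\smallskip
In both cases the integer points affinely span $\R^d$. It remains to make the polytope rational and simple. Tilt each facet hyperplane slightly about its integer point. For small tilts, the polytope stays bounded, gains no integer point and keeps its witnesses, so it stays rigid.

If $d+1$ of the hyperplanes have a common point, then the determinant of their $d+1$ affine functions vanishes. This determinant is a polynomial in the normals, and it is not identically zero. Indeed, we can give the first $d$ hyperplanes independent normals, with the first hyperplane avoiding the integer point of the last, and then choose the last hyperplane to avoid their common point. So there are arbitrarily small tilts with rational normals for which all these determinants are nonzero. The resulting polytope is rational and simple.
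\end{proof}

\end{document}
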